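# Momentum Accelerated Multigrid and a Complexity Barrier for Helmholtz Systems with Rough, Low-Contrast Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving the standard finite difference Helmholtz system $Au=f$ on a Dirichlet grid with $N=M^d$ points, $d=2,3$, with a fixed even number (at least six) of points per wavelength. The coefficient differs from a constant by at most $\delta$ and has no regularity. Costs are counted in exact arithmetic, up to logarithmic factors. For $1/M\le\delta\le1$, we construct a randomized multilevel cycle, with three Nesterov steps per level, that leads to a solver of cost $N(1+\delta^{3/2}\|A^{-1}\|)$. The usual FFT-preconditioned bound has $\delta$ in place of $\delta^{3/2}$. For media with absorption at least $1/M$, the cost is nearly linear up to $\delta=M^{-2/3}$. We then show that Helmholtz systems of any fixed contrast can encode general linear systems. A solver of cost $N^{1+\gamma}$ for real coefficients would solve dense systems of order $n$ at cost $n^{2+2\gamma}$ if $d=2$, and bounded-degree sparse systems of order $m$ at cost $m^{3(1+\gamma)/2}$ if $d=3$. A nearly linear solver for the absorbing media alone would give the costs $n^2$ and $m^{3/2}$ per system, amortized over a batch. These barriers are reductions, not unconditional lower bounds.

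**Key words.** Multigrid, Nesterov acceleration, Helmholtz equation, Rough coefficients, Computational complexity

**AMS subject classifications.** 65N55, 65F08, 65Y20, 35J05

## 1. Introduction

Multigrid (MG) methods solve many symmetric positive definite (SPD) systems at linear cost. The algebraic multilevel iteration of Axelsson and Vassilevski [1] enlarges this class by accelerating the coarse-level solves with polynomials. Niu and Hu [14] derived such cycles from optimization methods. Their N-cycle uses Nesterov acceleration (NA) [13], and they proposed extending it to general non-SPD systems. The central test for such an extension is the high-frequency Helmholtz equation with a coefficient that varies arbitrarily from point to point.

Many fast Helmholtz methods are designed around waves that follow rays. Examples are wave-ray MG [3], sweeping preconditioners [5] and coherent-state discretizations [4]. Two-level Schwarz methods have rigorous iteration bounds [7, 11], but their coarse problems grow with the frequency and must still be solved. For rough media, the cost benchmarks are nested dissection [10] and iterations preconditioned by a constant medium, such as the convergent Born series [15]. On the negative side, Engquist and Zhao [6] proved limits on low-rank compression of the Green's function. We know of no earlier barrier that applies to every Helmholtz solver.

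In this work, we treat both sides of the question for media of contrast $\delta$. First, we construct an N-cycle whose coarse operators see the medium only on a few random planes. For $1/M\le\delta\le1$, it lowers the FFT-preconditioned cost bound from $N(1+\delta\|A^{-1}\|)$ to $N(1+\delta^{3/2}\|A^{-1}\|)$, up to logarithms. It needs no smoothness and no eigenvalue estimates. For damped media, where $\|A^{-1}\|\le M$, the range of nearly linear cost grows from $\delta\le M^{-1}$ to $\delta\le M^{-2/3}$.

Our main result explains why some restriction on the medium should be expected. For any fixed $\delta>0$, a general well-posed linear system can be read off from an approximate Schur complement of a Helmholtz matrix of contrast $\delta$. No obstacles are used, and the number of points per wavelength can be as large as desired. For real coefficients this has two consequences.

- In two dimensions, a solver with a better exponent than nested dissection would solve dense systems with a better exponent than matrix multiplication.
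- In three dimensions, an exponent below $4/3$ would solve all bounded-degree sparse systems in subquadratic time.

In both statements the cost may depend polylogarithmically on the condition number. An amortized version of the barrier holds for damped media, so the difficulty is not caused only by a large inverse.

Several ingredients have precedents. Recursive acceleration over sparsified matrices is due to Spielman and Teng [17], and shifted problems are standard Helmholtz preconditioners [8]. Concentrating a medium on planes is the idea behind phase screens [12]. Kyng and Zhang [9] proved that certain structured classes, including truss stiffness matrices, are as hard as general linear systems. Realizing matrices by optical networks goes back to [16], and our spectral gap argument adapts Wegner's [19].

Section 2 fixes the setting and analyzes the NA steps. Section 3 presents the cycle. Section 4 proves the embedding theorem, and section 5 derives its consequences. Section 6 lists what remains open.

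## 2. Preliminaries

### 2.1. Helmholtz Systems

Fix $d\in\{2,3\}$ and an integer $q\ge3$, and put $\mu=2\sin(\pi/2q)\le1$. On the grid $\{1,\dots,M\}^d$, $M\ge2$, with $N=M^d$ points and Dirichlet conditions, consider

$$
Au=f,\qquad A=D+V,\qquad D=-\Delta-\mu^2I. \tag{2.1}
$$

Here $\Delta$ is the $(2d+1)$-point Laplacian with unit spacing and $V$ is a complex diagonal matrix. The background medium has $2q$ points per wavelength, so the wave number on the unit cube is proportional to $M$.

The medium has *contrast* $\delta$ if $\|V\|\le\delta$. It is *lossless* if $V$ is real, and *damped* if $\operatorname{Im}V\le-1/M$ at every point. In the damped case, the imaginary part of $(Au,u)$ gives $\|A^{-1}\|\le M$.

To *solve* a system means to reach a relative residual $\varepsilon\in(0,1/2)$. We count exact arithmetic operations, including setup, and allow comparisons, square roots, roots of unity and random numbers. Norms are Euclidean or spectral. Positive constants $c,C$ depend only on $d$ and $q$ unless stated otherwise. The notation $\widetilde O$ hides powers of the logarithms of dimensions, condition numbers, $1/\delta$ and $1/\varepsilon$.

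### 2.2. Momentum Acceleration

Let $U$ and a preconditioner $B$ be Hermitian positive definite. We use the NA recurrence of [14] with momentum $8$, step length $4/3$ and a final scaling.

> **Algorithm 2.1** Three NA steps: $\widehat Bb$
>
> 1: $x^0\leftarrow0$, $x^1\leftarrow\frac43Bb$, $z^1\leftarrow x^1$
> 2: **for** $i=2,3$ **do**
> 3: $\quad z^i\leftarrow x^{i-1}+\frac43B(b-Ux^{i-1})$
> 4: $\quad x^i\leftarrow z^i+8(z^i-z^{i-1})$
> 5: **end for**
> 6: $\widehat Bb\leftarrow x^3/13$

**Lemma 2.1.** *If $\frac1{108}U^{-1}\le B\le U^{-1}$, then $\frac1{13}U^{-1}\le\widehat B\le U^{-1}$.*

*Proof.* Let $\lambda$ be an eigenvalue of $BU$, and put $y=1-\frac43\lambda\in[-\frac13,\frac{80}{81}]$. The error polynomials satisfy $p_0=1$, $p_1=y$ and $p_i=y(9p_{i-1}-8p_{i-2})$. The corresponding eigenvalue of $13\widehat BU$ is therefore

$$
1-p_3=1+y^2(80-81y)=1-y^2+81y^2(1-y).
$$

The first expression is at least $1$. The second is at most $13$, since $y^2(1-y)\le4/27$ on $[-\frac13,1]$. Finally, $\widehat B$ is Hermitian because it is a real polynomial in $BU$ times $B$. ∎

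### 2.3. Sampling and Fast Evaluation

We need the following case of the matrix Bernstein inequality.

**Theorem 2.2** ([18, Corollary 6.2.1]). *Let $Y$ be a random $n\times n$ matrix such that $\|Y\|$, $\|\mathbb EYY^*\|$ and $\|\mathbb EY^*Y\|$ are at most $R$. For $0<t\le1$, the mean $\overline Y$ of $m$ independent copies satisfies*

$$
\mathbb P\{\|\overline Y-\mathbb EY\|\ge t\}\le2n\exp(-mt^2/4R).
$$

We also use that a polynomial of degree $O(m)$ can be evaluated at $m$ points in $O(m\log^2m)$ operations, and that the transposed linear map has the same cost [2].

## 3. A Momentum Accelerated Cycle for Rough Media

In this section, $1/M\le\delta\le1$ and $\|V\|\le\delta$. Extend $V$ evenly to the periodic grid of side $\bar M=2M+2$, with zero values on the reflection planes. Then (2.1) is the restriction of a periodic problem to the subspace $\mathcal O$ of functions that are odd in every coordinate. On the periodic grid, $D$ is the Fourier multiplier

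$$
D(\xi)=\sum_{i=1}^d(2-2\cos\xi_i)-\mu^2 .
$$

Define

$$
S=(\delta+|D|)^{-1/2},\qquad\Theta=SDS,\qquad T=\Theta+SVS.
$$

Then $\|T\|\le2$, and $\mathcal O$ is invariant under $S$, $T$ and $T^*$. System (2.1) becomes $Ty=Sf$ on $\mathcal O$, with $u=Sy$.

Suppose that $A$ is nonsingular. On $\mathcal O$, write $A=A'+E$ with $A'=D+\delta\operatorname{sgn}D$ and $\operatorname{sgn}0=1$. Then $|A'|=S^{-2}$ and $\|E\|\le2\delta$. The identity

$$
A^{-1}=A'^{-1}-A'^{-1}EA'^{-1}+A'^{-1}EA^{-1}EA'^{-1}
$$

and the bound $\|S\|^2\le1/\delta$ give

$$
\|(T|_{\mathcal O})^{-1}\|\le3+4\delta\|A^{-1}\|. \tag{3.1}
$$

Conjugate gradients (CG) on the normal equations thus costs $\widetilde O(N(1+\delta\|A^{-1}\|))$. This is the bound we improve.

### 3.1. Coarse-Level Operators

Let $X(w)$ be the span of the Fourier modes with $|D(\xi)|\le w$. Its elements are stored by their Fourier coefficients.

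**Lemma 3.1.** *Let $\delta\le w\le\mu^2/2$. Then $\dim X(w)\le CwN$. There is a random operator $K$, with range in $X(w)$ and vanishing on $X(w)^\perp$, such that*

$$
\|SVS-K\|\le3\sqrt{\delta/w}
$$

*with probability at least $1-M^{-2}$. Both $K$ and $K^*$ can be applied on $X(w)$ in $O(wN\log^4M)$ operations.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $X(w)$. Since $\|S(I-\Pi)\|\le w^{-1/2}$,

$$
\|SVS-\Pi SVS\Pi\|\le2\sqrt{\delta/w}. \tag{3.2}
$$

*Directions.* The critical values of $D(\xi)+\mu^2$ are multiples of $4$. Hence $|\nabla D|\ge c$ where $|D|\le\mu^2/2$. Consider the $2d-1$ vectors

$$
\nu_i=(1,i,\dots,i^{d-1}),\qquad0\le i\le2d-2.
$$

Any $d$ of them are independent. So for each mode of $X(w)$, we have $|\nu_i\cdot\nabla D(\xi)|\ge c$ for at least $d$ indices $i$. Assign one such set $\mathcal I$ of $d$ indices to each mode. This splits $\Pi$ into at most ten projections $\Pi_{\mathcal I}$. Any two of the sets intersect. Fix a pair $\mathcal I,\mathcal I'$ and let $\nu=\nu_i$ for some $i\in\mathcal I\cap\mathcal I'$.

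*Restriction to a plane.* Let $P_j$ be multiplication by the indicator of $\{x:\nu\cdot x\equiv j\bmod\bar M\}$. Write $\nu=(1,\nu')$, $x=(x_1,x')$ and $\xi=(\xi_1,\zeta+\xi_1\nu')$. On this plane, $e^{i\xi\cdot x}=e^{i\xi_1j}e^{i\zeta\cdot x'}$.

For fixed $\zeta$, the function $\varphi(\xi_1)=D(\xi)$ is a trigonometric polynomial of bounded degree, and $\varphi'=\nu\cdot\nabla D$. The set $\{|\varphi|\le w,\ |\varphi'|\ge c\}$ therefore consists of $O(1)$ arcs of length $O(w)$, and $\varphi$ is monotone on each. Since $wM\ge1$, these arcs contain $O(wM)$ frequencies. Summing over $\zeta$ and $\mathcal I$ gives the dimension bound. Over the same frequencies,

$$
\frac1{\bar M}\sum_{\xi_1}\frac1{\delta+|\varphi(\xi_1)|}\le\frac C{\bar M}\sum_{k=0}^{\bar M}\frac1{\delta+ck/\bar M}\le C\log M .
$$

Parseval's identity in $x'$ and the Cauchy–Schwarz inequality in $\xi_1$ now give

$$
\|P_jS\Pi_{\mathcal I}\|^2,\ \|P_jS\Pi_{\mathcal I'}\|^2\le C\log M. \tag{3.3}
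$$

*Sampling.* Choose $j$ uniformly and put $Y=\bar M\,\Pi_{\mathcal I}SP_jVS\Pi_{\mathcal I'}$. Then $\mathbb EY=\Pi_{\mathcal I}SVS\Pi_{\mathcal I'}$. By (3.3), $\|Y\|\le CM\delta\log M$ and

$$
\|\mathbb EYY^*\|\le C\bar M^2\delta^2\log M\,\|S(\mathbb EP_j)S\|\le CM\delta\log M .
$$

The same bound holds for $\mathbb EY^*Y$. Average $m=\lceil C'wM\log^2M\rceil$ independent copies, with $C'$ large. By Theorem 2.2, the error exceeds $\frac1{100}\sqrt{\delta/w}$ with probability at most $\frac1{100}M^{-2}$. Let $K$ be the sum of these averages over all pairs $\mathcal I,\mathcal I'$. Together with (3.2), this proves the error bound.

*Cost.* For each of the $\bar M^{d-1}$ values of $\zeta$, we evaluate $O(1)$ polynomials of degree $O(wM)$ at $m$ points. An FFT on each sampled plane then gives the values there. We multiply by $V$ and apply the adjoint transforms. The total is $O(M^{d-1}m\log^2M)=O(wN\log^4M)$. ∎

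### 3.2. N-cycle MG Method

Set

$$
w_\ell=4^{-\ell}\mu^2,\qquad\sigma_\ell=90\sqrt{\delta/w_\ell},
$$

so that $\sigma_{\ell+1}=2\sigma_\ell$. Let $J\ge1$ be the first index with $\sigma_J\ge1$.

Let $X_1$ be the whole periodic space and $T_1=T$. For $2\le\ell\le J$, we have $\sigma_\ell<2$ and hence $w_\ell\ge\delta$. For these levels put $X_\ell=X(w_\ell)$ and $T_\ell=\Theta+K_\ell$, with $K_\ell$ from Lemma 3.1. The matrix on level $\ell$ is the Hessian of a regularized least-squares problem,

$$
U_\ell=(T_\ell^*T_\ell+\sigma_\ell^2I)|_{X_\ell}.
$$

> **Algorithm 3.1** N-cycle MG: $B_\ell b$ for $b\in X_\ell$
>
> 1: **if** $\ell=J$ **then**
> 2: $\quad B_\ell b\leftarrow b/(9+\sigma_J^2)$
> 3: **else**
> 4: $\quad$ Restriction: split $b=b_c+b_f$ with $b_c\in X_{\ell+1}$ and $b_f\perp X_{\ell+1}$
> 5: $\quad$ Smoothing: $x_f\leftarrow(\Theta^2+\sigma_{\ell+1}^2)^{-1}b_f$
> 6: $\quad$ Coarse correction: $x_c\leftarrow\widehat B_{\ell+1}b_c$, by Algorithm 2.1 with $U_{\ell+1}$ and $B_{\ell+1}$
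> 7: $\quad B_\ell b\leftarrow\frac45(x_c+x_f)$
> 8: **end if**

**Theorem 3.2.** *Let $1/M\le\delta\le1$, let $\|V\|\le\delta$, and let $A$ be nonsingular. One application of $B_1$ costs $O(N\log^4M)$ operations. With probability at least $1-1/M$,*

$$
\tfrac1{108}U_\ell^{-1}\le B_\ell\le U_\ell^{-1},\qquad1\le\ell\le J, \tag{3.4}
$$

*and (2.1) can then be solved, for every $f$, in*

$$
O\big(N(1+\delta^{3/2}\|A^{-1}\|)\log^4M\,\log(M/\varepsilon)\big)
$$

*operations. In particular, damped media of contrast $M^{-2/3}$ cost $\widetilde O(N)$.*

*Proof.* Level $\ell$ is visited $3^{\ell-1}$ times, and the work on that level is $O(4^{-\ell}N\log^4M)$ per visit. The sum converges. The setup consists of classifying the modes and drawing the planes, and fits within the same bound.

Since $2^{J-1}\le\sqrt M$, the bound of Lemma 3.1 holds on all levels with probability at least $1-1/M$. In that event $\|T-T_\ell\|\le\sigma_\ell/30$, so $\|T_\ell-T_{\ell+1}\|\le\sigma_\ell/10$. Thus the norm of the pair $(T_{\ell+1}x,\sigma_\ell x)$ lies between $0.9$ and $1.1$ times that of $(T_\ell x,\sigma_\ell x)$. Doubling the shift, we obtain on $X_\ell$

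$$
0.81\,U_\ell\le U_{\ell+1}\oplus(\Theta^2+\sigma_{\ell+1}^2)\le4.84\,U_\ell, \tag{3.5}
$$

where the second summand acts on $X_\ell\ominus X_{\ell+1}$.

On level $J$, we have $\|T_J\|\le3$ and $\sigma_J\ge1$. The spectrum of $B_JU_J$ therefore lies in $[\frac1{10},1]$. If (3.4) holds on level $\ell+1$, Lemma 2.1 and (3.5) give

$$
\frac{0.8}{13\cdot4.84}\,U_\ell^{-1}\le B_\ell\le\frac{0.8}{0.81}\,U_\ell^{-1}.
$$

This implies (3.4) on level $\ell$.

Finally, apply CG to the normal equations of $Ty=Sf$ on $\mathcal O$, preconditioned by the compression of $B_1$ to $\mathcal O$. This subspace is invariant under $U_1$, so the condition number is at most

$$
108\big(1+\sigma_1^2\|(T|_{\mathcal O})^{-1}\|^2\big).
$$

By (3.1) and $\sigma_1=180\sqrt\delta/\mu$, its square root is $O(1+\delta^{3/2}\|A^{-1}\|)$. Converting the residual to that of (2.1) loses a factor $\|S\|\|S^{-1}\|\le C\sqrt M$, which accounts for the last logarithm. ∎

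**Remark 3.3.** Doubling the shift can reduce the smallest preconditioned eigenvalue by a factor of $4$ per level. Three unaccelerated steps recover a factor of at most $3$. Lemma 2.1 recovers $108/13>8$ with the same number of coarse visits.

## 4. Embedding Matrices in Low-Contrast Media

We now build a medium containing a lattice of weak waveguides. Each guide carries one mode, and the coefficient near each crossing sets one matrix entry.

A *line* is one of the $dn^{d-1}$ axis-parallel lines of $\{1,\dots,n\}^d$, where $n\ge2$. A *line matrix* is a real symmetric matrix indexed by the lines, with zero entries for disjoint pairs. Given $\kappa\ge1$ and $0<\delta\le1$, put

$$
s=\lceil C_1\delta^{-3}\log(2n\kappa/\delta)\rceil,\qquad L=2(n+1)sq,\qquad M_0=C_2\delta^{-d-4}L^{2d+1}\kappa^2, \tag{4.1}
$$

where $C_1,C_2$ are sufficiently large constants.

**Theorem 4.1.** *Let $p\ge1$ be an integer and $M=pL-1$. Let $G$ be a direct sum of $p^d$ line matrices, with $\|G\|\le1$ and $\|G^{-1}\|\le\kappa$. In $\widetilde O(N)$ expected operations one can construct a medium of contrast $\delta$, a number $\theta\in(0,1]$, and a real matrix $\Psi$ with orthonormal columns and $O(N)$ nonzeros, such that*

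$$
\|I-\theta\,G\,\Psi^TA^{-1}\Psi\|\le\tfrac14,\qquad\|A^{-1}\|\le M_0. \tag{4.2}
$$

*If $p=1$, the medium is lossless. If $M\ge M_0$, it is damped.*

In the proof, a quantity is *negligible* if it is at most $CL^Ce^{-c\delta^2s}$. By increasing $C_1$, we can make all such quantities smaller than any prescribed fixed power of $\delta/(L\kappa)$.

### 4.1. A One-Dimensional Profile

Set

$$
t_0=\delta/50,\qquad\eta=t_0^2/16,\qquad\rho=\big(1+\tfrac\eta2\sin(\pi/q)\big)^{-1}.
$$

For $0\le y\le L$, write $j=\lfloor(y+1)/q\rfloor$ and define

$$
a(y)=\rho^{\max\{0,\ s-j,\ s+j-L/q\}},\qquad\chi(y)=a(y)\sin(\pi y/q).
$$

The envelope $a$ is monotone on each half of the interval. It equals $1$ in the middle and is negligible at the ends. It takes the same value on both sides of each zero of $\chi$.

For $0<y<L$, let $v(y)=0$ if $q$ divides $y$, and otherwise let

$$
v(y)=\frac{\chi(y-1)+\chi(y+1)}{\chi(y)}-2\cos(\pi/q).
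$$

Then $|v|\le2(\rho^{-1}-1)/\sin(\pi/q)=\eta$, and $v=0$ on $[sq,L-sq]$.

Place wells of depth $t\in[t_0,2t_0]$ at the points $y_i=2isq$, $1\le i\le n$, and define

$$
h=-\Delta+v-t\sum_{i=1}^n\mathbf 1_{\{y_i\}}
$$

on $\{1,\dots,L-1\}$ with Dirichlet conditions. The wells lie at zeros of $\chi$, so $h\chi=\mu^2\chi$ for every $t$. The eigenvalues $\lambda_1<\dots<\lambda_{L-1}$ of this tridiagonal matrix are simple and smooth in $t$.

A single well on $\mathbb Z$ has the bound state $r^{|y|}$, where $r\in(\frac12,1)$ solves $r^{-1}-r=t$. Its eigenvalue is

$$
\lambda_0(t)=2-\sqrt{4+t^2}\le-2\eta.
$$

Let $\phi_i$ be the function $r^{|y-y_i|}$, restricted to $|y-y_i|<sq$ and normalized. Since $1-r\ge c\delta$, the residual $(h-\lambda_0)\phi_i$ is negligible and $\phi_i(y_i)^2\ge c\delta$. The $\phi_i$ have disjoint supports. They are orthogonal to $\chi$, which is odd about $y_i$ on the support of $\phi_i$.

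**Lemma 4.2.** *For all $t\in[t_0,2t_0]$, the following hold.*

*(a) The eigenvalues $\lambda_1,\dots,\lambda_n$ differ negligibly from $\lambda_0$. All others lie in $[-\eta,4+\eta]$.*

*(b) For $j>n$, we have $|\lambda_j'(t)|\le t_0/18$.*

*(c) Every eigenvalue other than $\mu^2$ is at distance at least $cL^{-2}$ from $\mu^2$.*

*Proof.* (a) The wells form a negative semidefinite perturbation of rank $n$ of $-\Delta+v$. Interlacing gives the second claim. The $n$ orthonormal approximate eigenvectors $\phi_i$ force $n$ eigenvalues negligibly close to $\lambda_0$, and these must be the first $n$.

(b) Let $f$ be a real unit eigenvector for $\lambda_j$, so that $\lambda_j'=-\sum_if(y_i)^2$. Fix $i$ and put

$$
b=1-\lambda_j/2,\qquad f_z=\tfrac12\big(f(y_i+z)+f(y_i-z)\big).
$$

Then $f_1=(b-t/2)f_0$, and $f_{z+1}+f_{z-1}=2bf_z$ for $0<z<sq$. This recurrence conserves

$$
f_z^2+f_{z+1}^2-2bf_zf_{z+1}=(1-b^2+t^2/4)f_0^2\ge\tfrac18t_0^2f(y_i)^2,
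$$

where we used $|b|\le1+\eta/2$. The left side is at most $3(f_z^2+f_{z+1}^2)$. Summing over $0\le z\le sq-2$ and over $i$ gives

$$
\sum_if(y_i)^2\le\frac{48}{(sq-1)t_0^2}\le\frac{t_0}{18},
$$

by the choice of $s$.

(c) Let $f\perp\chi$ be a real unit eigenvector with eigenvalue $\mu^2+\zeta$. Summing the two eigenvalue equations gives

$$
\chi(y)f(y+1)-\chi(y+1)f(y)=-\zeta\sum_{z\le y}\chi(z)f(z)=\zeta\sum_{z>y}\chi(z)f(z).
$$

Use the sum that runs to the nearer end. By monotonicity of $a$, the left side is at most $|\zeta|\sqrt L\,a(y)$ in modulus.

Put $\mathbf x_y=(\chi(y),\chi(y+1))$ and $\mathbf f_y=(f(y),f(y+1))$. Since $\|\mathbf x_y\|\ge ca(y)$, we can write

$$
\mathbf f_y=\alpha_y\mathbf x_y+O(|\zeta|\sqrt L).
$$

The transfer matrix of $h$ at energy $\mu^2$ has bounded norm. It maps $\mathbf x_y$ to $\mathbf x_{y+1}$, and $\mathbf f_y$ to $\mathbf f_{y+1}+O(|\zeta|)$. Hence

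$$
|\alpha_{y+1}-\alpha_y|\,a(y)\le C|\zeta|\sqrt L.
$$

Sum these differences outward from $L/2$, a direction in which $a$ does not increase. This gives $|\alpha_y-\alpha_{L/2}|\,a(y)\le C|\zeta|L^{3/2}$, and therefore

$$
1\le\|f-\alpha_{L/2}\chi\|\le C|\zeta|L^2.\qquad∎
$$

### 4.2. Guided Modes and a Spectral Gap

On the cube $\{1,\dots,L-1\}^d$, let $h_k$ denote $h$ acting in coordinate $k$, and define

$$
H=\sum_{k=1}^dh_k-\big(\mu^2+(d-1)\lambda_0\big)I=D+V_0.
$$

The diagonal matrix $V_0$ is real, and $\|V_0\|\le7t_0\le\delta/4$. For a line $\ell$ in direction $k$ with transverse indices $i_j$, $j\ne k$, define its guided mode

$$
\psi_\ell(x)=\frac{\chi(x_k)}{\|\chi\|}\prod_{j\ne k}\phi_{i_j}(x_j).
$$

These functions are orthonormal, and at most $d$ of them are nonzero at any point. Let $\Psi_0$ have them as columns. Then $\|H\Psi_0\|$ is negligible.

**Lemma 4.3.** *Let $g=c\delta^2L^{-d}$ with $c$ sufficiently small. In $\widetilde O(L^d)$ expected operations one can find $t\in[t_0,2t_0]$ such that*

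$$
\|Hu\|\ge\tfrac g2\|u\|\qquad\text{whenever }\Psi_0^Tu=0.
$$

*Proof.* The eigenvalues of $H$ are indexed by tuples $(j_1,\dots,j_d)$. Suppose that exactly $b$ of the indices are at most $n$. By Lemma 4.2(a), the eigenvalue differs negligibly from

$$
F(t)=\sum_{k:\,j_k>n}\lambda_{j_k}(t)-(d-1-b)\lambda_0(t)-\mu^2 .
$$

There are three cases.

- If $b=d$, then $|F|\ge\mu^2$.
- If $b=d-1$, Lemma 4.2(c) gives $|F|>2g$, except for the $dn^{d-1}$ tuples whose remaining eigenvalue is $\mu^2$.
- If $b\le d-2$, then $-\lambda_0'\ge t_0/3$ and Lemma 4.2(b) give $F'\ge t_0/6$. The set where $|F|\le2g$ then has length at most $24g/t_0$.

There are at most $L^d$ tuples. For small $c$, a uniformly random $t$ therefore has $|F|>2g$ for all nonexceptional tuples with probability at least $1/2$.

To test $t$, compute the $\lambda_j$ to accuracy $g/10$ by bisection, in $\widetilde O(L^2)$ operations. Accept $t$ if all the computed nonexceptional values of $|F|$ exceed $3g/2$. The expected number of trials is at most two. For an accepted $t$, the matrix $H$ has at most $dn^{d-1}$ eigenvalues in $(-g,g)$.

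Let $Q_0=I-\Psi_0\Psi_0^T$. The matrix $Q_0HQ_0$ differs negligibly from $H$. It has $dn^{d-1}$ zero eigenvalues on the range of $\Psi_0$. By Weyl's inequality, all its other eigenvalues have modulus at least $g/2$. ∎

### 4.3. Proof of Theorem 4.1

*Writing the entries.* First consider one line matrix $G$ on one cube. Put

$$
\beta=\frac{\sin(\pi/q)}{\|\chi\|}\,\phi_1(y_1)^{d-1},\qquad\text{so that}\qquad c\delta^{d-1}/L\le\beta^2\le1.
$$

Suppose that the lines $\ell,\ell'$ have directions $k\ne k'$ and meet at $(i_1,\dots,i_d)$. Let $z=(y_{i_1},\dots,y_{i_d})$, and let $e_k$ be the $k$th coordinate vector. Since $\chi(y_i)=0$, the only guided mode that is nonzero at $z+e_k$ is $\psi_\ell$, with value $\beta$. The only ones that are nonzero at $z+e_k+e_{k'}$ are $\psi_\ell$ and $\psi_{\ell'}$, both with value $\beta r$.

Start with the diagonal matrix $W=0$. For each such pair, add

$$
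G_{\ell\ell'}/r^2\ \text{ at }z+e_k+e_{k'},\qquad-G_{\ell\ell'}\ \text{ at both }z+e_k\text{ and }z+e_{k'}.
$$

For each line $\ell$, also add $G_{\ell\ell}$ at $z+e_k$, for one crossing $z$ on it. Then

$$
\Psi_0^TW\Psi_0=\beta^2G,\qquad\|W\|\le C,\qquad\|W\Psi_0\|\le C\beta. \tag{4.3}
$$

The last bound holds because $\|W\Psi_0x\|^2\le C\beta^2\sum_{\ell,\ell'}G_{\ell\ell'}^2|x_\ell|^2$ and each row of $G$ has norm at most one.

*Separating the cubes.* The planes $x_k\in L\mathbb Z$, which we call walls, divide the grid into $p^d$ cubes. Place one summand of $G$ in each cube. Let $\Psi$ and $W$ be the resulting direct sums, extended by zero to the walls. They still satisfy (4.3).

Let $A_0$ be the Helmholtz matrix with coefficient $V_0$ in each cube and $-i\delta/4$ on the walls. The guided modes are negligible next to the walls, and each wall point is adjacent to at most two cubes. Thus $A_0\Psi=A_0^*\Psi$ has negligible norm, uniformly in $p$.

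Let $u$ be a unit vector with $\Psi^Tu=0$. Write $u_{\rm w}$ and $u_{\rm c}$ for its parts on the walls and in the cubes. The imaginary part of $(A_0u,u)$ and Lemma 4.3 give, respectively,

$$
\tfrac\delta4\|u_{\rm w}\|^2\le\|A_0u\|,\qquad\tfrac g2\|u_{\rm c}\|\le\|A_0u\|+2d\|u_{\rm w}\|.
$$

Since $\|u_{\rm w}\|^2+\|u_{\rm c}\|^2=1$, it follows that $\|A_0u\|\ge c\delta g^2$. Put $Q=I-\Psi\Psi^T$. As $\Psi^TA_0$ is negligible, we obtain

$$
\|QA_0u\|\ge3\Gamma,\qquad\Gamma=c\delta^5L^{-2d}. \tag{4.4}
$$

*The Schur complement.* Define

$$
A=A_0+\tau W-i\sigma I,\qquad\tau=c'\Gamma/\kappa,\qquad\theta=\tau\beta^2,
$$

where $c'$ is a small constant. Take $\sigma=1/M$ if $M\ge M_0$, and $\sigma=0$ otherwise. We have

$$
\kappa/\theta\le C\delta^{-d-4}L^{2d+1}\kappa^2. \tag{4.5}
$$

For large $C_2$, this gives $\sigma\le\theta/(16\kappa)$. Both $\sigma$ and $\|\tau W\|$ are then at most $\Gamma\le\delta/4$, so the medium has contrast $\delta$. It is damped if $M\ge M_0$. If $p=1$, there are no walls and $\sigma=0$, so it is lossless.

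Write $A$ in blocks with respect to the ranges of $\Psi$ and $Q$. By (4.4), the second diagonal block has an inverse of norm at most $1/\Gamma$. By (4.3), the off-diagonal blocks have norm at most $C\tau\beta$. The first diagonal block differs negligibly from $\theta G-i\sigma I$. The Schur complement is therefore $\theta(G+E)$, where

$$
\|E\|\le\frac\sigma\theta+\frac{C\tau}\Gamma+\frac{\text{negligible}}\theta\le\frac1{8\kappa}.
$$

Hence $A$ is nonsingular and $\theta\Psi^TA^{-1}\Psi=(G+E)^{-1}$. It follows that

$$
\|I-\theta G\Psi^TA^{-1}\Psi\|=\|E(G+E)^{-1}\|\le\tfrac17.
$$

The block inverse formula and (4.5) give $\|A^{-1}\|\le C\kappa/\theta\le M_0$. Once $t$ has been chosen, the medium and $\Psi$ are given by explicit formulas and take $O(N)$ operations to write down. ∎

## 5. Complexity Consequences

We say that a class of media has a *solver of exponent* $1+\gamma$, $\gamma\ge0$, if one algorithm solves all its nonsingular systems in $\widetilde O(N^{1+\gamma})$ operations. The algorithm may be direct or iterative.

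A *general system* is $Zx=b$ with $Z$ real, $\|Z\|\le1$, and a known bound $\|Z^{-1}\|\le\kappa$. For $d=2$, the matrix $Z$ is any dense $n\times n$ matrix. For $d=3$, it is any $m\times m$ matrix with at most $k$ nonzeros in each row and column. Here $k$ is fixed, and constants may depend on it and on a fixed contrast. All costs below are expected costs.

**Theorem 5.1.** *Fix $q\ge3$ and $0<\delta\le1$.*

*(a) If lossless media of contrast $\delta$ have a solver of exponent $1+\gamma$, then every general system can be solved at cost*

$$
\widetilde O(n^{2+2\gamma})\quad(d=2),\qquad\widetilde O(m^{3(1+\gamma)/2})\quad(d=3).
$$

*(b) If damped media of contrast $\delta$ have a solver of exponent $1+\gamma$, then unrelated general systems can be solved in batches, of size polynomial in their order and in $\kappa$, at a cost per system of*

$$
\widetilde O\big(n^2(n^5\kappa^2)^{2\gamma}\big)\quad(d=2),\qquad\widetilde O\big(m^{3/2}(m^{7/2}\kappa^2)^{3\gamma}\big)\quad(d=3).
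$$

*(c) Let $d=2$ and $0<\alpha\le1/64$. If damped media of contrast $M^{-\alpha}$ have a solver of exponent $1$, then dense systems with $\kappa\le n$ can be solved in such batches at cost $\widetilde O(n^{2+64\alpha})$ each.*

*Proof.* We first turn a general system into one with a line matrix. It suffices to solve systems with

$$
\widehat Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}.
$$

For $d=2$, this is already a line matrix, because every horizontal line meets every vertical line.

For $d=3$, put $n_0=\lceil\sqrt{2m}\rceil$ and $n=2kn_0$. Assign the $2m$ indices of $\widehat Z$ to distinct lines $(\,\cdot\,,a,b)$ with $a,b\le n_0$. For each symmetric pair of nonzero entries, let the two lines be $\ell=(\,\cdot\,,a,b)$ and $\ell'=(\,\cdot\,,a',b')$. Join them through

$$
\ell_2=(i,\,\cdot\,,b),\qquad\ell_3=(i,a',\,\cdot\,).
$$

Two routes share a connecting line only if they have the same $i$ and also the same $b$ or the same $a'$. Each route shares $b$ or $a'$ with fewer than $2kn_0$ others. A greedy choice of $i\le n$ therefore makes all connecting lines distinct, in $O(mn)$ operations. Define symmetrically

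$$
G_{\ell\ell_2}=-\widehat Z_{\ell\ell'},\qquad G_{\ell_2\ell_3}=G_{\ell_3\ell'}=1.
$$

Give unused lines the diagonal entry $1$, and let all other entries vanish. The block of connecting and unused lines is a permutation matrix, and eliminating it leaves exactly $\widehat Z$. Thus $\|G\|\le C$ and $\|G^{-1}\|\le C\kappa$, and solving with $G$ solves with $\widehat Z$. Rescale so that $\|G\|\le1$, and enlarge $\kappa$ by a constant factor.

Now apply Theorem 4.1. Given a residual $b$, use the Helmholtz solver on $Au=\Psi b$ with tolerance $1/(4M_0)$. Call the output $\tilde u$ and put $x=\theta\Psi^T\tilde u$. By (4.2),

$$
\|b-Gx\|\le\tfrac14\|b\|+\|A^{-1}\|\,\|\Psi b-A\tilde u\|\le\tfrac12\|b\|.
$$

Each such refinement step costs one Helmholtz solve and $O(N)$ further operations. Normalize each right-hand side in the batch. Then $O(\log(p/\varepsilon))$ steps solve all $p^d$ systems, so the cost per system is

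$$
\widetilde O(N^{1+\gamma}/p^d)=\widetilde O(L^dM^{d\gamma}).
$$

For (a), take $p=1$ and use $M<L=\widetilde O(n)$.

For (b), take the least $p$ with $M\ge M_0$. Then $M=\widetilde O(n^{2d+1}\kappa^2)$. In both (a) and (b), $n=O(\sqrt m)$ when $d=3$.

For (c), choose $p$ as in (b), with $\kappa=n$ and $\delta=n^{-32\alpha/3}$. By (4.1),

$$
L=\widetilde O(n^{1+32\alpha}),\qquad M=\widetilde O(n^{7+224\alpha})=\widetilde O(n^{21/2}).
$$

Since $21/2<32/3$, we have $\delta\le M^{-\alpha}$ for large $n$. The assumed solver therefore applies, and the cost per system is $\widetilde O(L^2)$. ∎

**Remark 5.2.** Suppose that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Nested dissection [10] on the normal equations solves the two-dimensional problem in $\widetilde O(N^{\omega/2})$ operations. By (a), any smaller exponent gives a dense solver with exponent below $\omega$. For bounded-degree sparse systems, CG on the normal equations terminates in $O(m^2)$ operations. By (a), any three-dimensional exponent below $4/3$ improves on this. We know of neither improvement for general polynomially conditioned systems.

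**Remark 5.3.** A grid coefficient of size $M^{-\alpha}$ extends to a function on the unit cube with bounded $C^{0,\alpha}$ norm. Part (c) therefore also applies to any solver for all damped media with bounded Hölder norm of that exponent.

## 6. Conclusions

The N-cycle extends to indefinite Helmholtz systems with arbitrary low-contrast coefficients. For damped media, its cost is nearly linear up to contrast $M^{-2/3}$. At any fixed contrast, a nearly linear solver of any kind would give new algorithms for general linear systems: for single systems in the lossless case, and for batches in the damped case.

The two results leave a gap between the contrasts $M^{-2/3}$ and $M^{-\alpha}$ for small $\alpha$, and we do not know the true threshold. All costs are for exact arithmetic. A floating-point version of the cycle would need a stable substitute for fast polynomial evaluation, such as a nonuniform FFT. The constants have not been optimized, and no numerical experiments were carried out.
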